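# Which of Two Competing Adaptive Networks Wins?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing diffusion lets two networks learn to play against each other while each observes its opponent through a few links. Existing analyses measure how closely the pair follows centralized gradient play or approaches an equilibrium. We ask which network collects more payoff. For smooth zero-sum games, statistically identical teammates and small step-sizes, a network enters the answer through two numbers: its size and its *lag*, a mean hitting time of the opposing team. Between networks of equal size, the smaller lag wins on every stable cycle, at every stable equilibrium where noise couples the teams, and in the transient if one side starts at rest. We compute the margins without assuming convexity. Spectral gaps do not appear in them. Between networks of unequal size, the larger wins at an equilibrium, whereas on a cycle size trades against lag and the best team size can be finite.

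## 1. Introduction

### 1.1 Problem Formulation

Two teams $\mathcal N_1$ and $\mathcal N_2$, with $K_1$ and $K_2$ agents, choose vectors $x$ and $y$, and the first pays the second the amount $J(x,y)$. Write $z=(x,y)$ and

$$F=(F_1,F_2)\triangleq(\nabla_xJ,\,-\nabla_yJ).$$

Both teams run the competing diffusion strategy of Vlaski and Sayed [1] with step-size $\mu$. The action of a team is the average of its agents' actions, and $z_i$ denotes the pair of these centroids at iteration $i$. To leading order, $z_i$ follows the flow $\Phi_s$ of $\dot z=-F(z)$ at time $s=\mu i$, whatever the graphs.

The game may favor one role, so we compare two networks $a$ and $b$ in a match with two legs. Each network plays once as the minimizer and once as the maximizer, with the same links and the same starting point. The *margin* of $a$ is what it receives in one leg minus what it pays in the other:

$$m_i\triangleq\mathbb E^{b,a}J(z_i)-\mathbb E^{a,b}J(z_i),\qquad \bar m\triangleq\frac1N\sum_{i=0}^{N-1}m_i. \tag{1}$$

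The first superscript names the minimizer. Which properties of the networks determine the sign of (1)?

The relevant graph quantity turns out to be the lag $\tau$ defined in (2) below. For networks of equal size $K$, the leading terms are as follows.

| Regime | Margin of $a$ over $b$ |
|---|---|
| Transient, maximizer initially at rest | $\mu(\tau_b-\tau_a)\lVert\nabla_yJ\rVert^2$ |
| Stable cycle | $\mu(\tau_b-\tau_a)\times$ mean of $\lVert\nabla_yJ\rVert^2$ |
| Stable equilibrium | $\mu^2(\tau_b-\tau_a)(\Pi_1+\Pi_2)/K$, with explicit $\Pi_1,\Pi_2\ge0$ |

These signs are not automatic. A lag changes the trajectories of both teams, and gradient play does not use information optimally. We give a starting point from which the slower network is ahead.

### 1.2 Related Works

Zero-sum games between two networks were studied in [2]. The work [1] introduces competing diffusion and states that, for non-convex losses, the agents cluster around centroids that track centralized play. Under strong monotonicity, [3] proves an $O(\mu)$ mean-square error bound for variants of the strategy, one of which predicts the opponent's step; see also [4]. An adjustable prediction gain is introduced in [5]. For a quadratic game, [6] determines the resulting centroid bias exactly, using the same resolvent that appears in (2). For games with delayed feedback, convergence rates are obtained in [7, 8].

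These results concern the distance to a solution, which does not determine who profits from the error. To our knowledge, the margin (1) has not been computed before, even for quadratic games.

Several ingredients come from elsewhere. The size term in Theorem 3 is the two-team counterpart of the excess-risk formula for cooperative networks [9], where topology does not affect the variance at first order; see also [10]. Drift terms of the form found in Lemma 1 occur in the modified equations for simultaneous and alternating gradient play [11]. Interpreting a commutator as a change of variables is standard for splitting methods [12]. We also use correctors from stochastic approximation [13] and expansions based on the backward and Poisson equations [14, 15]. Our contribution is the reduction of the networks to their lags in the payoff, and the value and sign of the coefficient of the lag.

## 2. Algorithm Description

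### 2.1 Network Model

Team $t$ combines its own actions with a matrix $A_t$. It combines estimates of the opposing action with weights $C_t$ on teammates and $D_t$ on opponents. Row $k$ holds the weights used by agent $k$, so our matrices are transposed relative to [1].

**Assumption 1 (Connectivity).** Each $A_t$ is primitive and doubly stochastic. The matrices $C_t,D_t$ are nonnegative, $C_t\mathbf 1+D_t\mathbf 1=\mathbf 1$, and $C_t$ has spectral radius less than one.

The last condition says that information from the opponent reaches every agent. Consider the random walk whose transition probabilities are the rows of $[C_t\;D_t]$, started at a uniformly chosen agent of team $t$. The *lag* is the expected number of steps it takes to enter the other team:

$$\tau_t\triangleq\frac1{K_t}\mathbf 1^{\mathsf T}(I-C_t)^{-1}\mathbf 1. \tag{2}$$

### 2.2 Competing Diffusion

Agent $k$ stores $w_{k,i}=(x_{k,i},y_{k,i})$, and all agents start at the same point $z_0$. For $k\in\mathcal N_1$, the recursion of [1] is

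$$
\begin{aligned}
x_{k,i}&=\sum_{\ell\in\mathcal N_1}[A_1]_{k\ell}\,(x_{\ell,i-1}-\mu g_{\ell,i}),\\
y_{k,i}&=\sum_{\ell\in\mathcal N_1}[C_1]_{k\ell}\,y_{\ell,i-1}+\sum_{\ell\in\mathcal N_2}[D_1]_{k\ell}\,y_{\ell,i-1}.
\end{aligned}\tag{3}
$$

Team 2 does the same with $x$ and $y$ exchanged.

**Assumption 2 (Stochastic gradients).** For $k\in\mathcal N_t$, we have $g_{k,i}=\widehat F_t(w_{k,i-1};\xi_{k,i})$. The samples are independent across agents and time, their law depends only on the role $t$, and $\mathbb E\widehat F_t(z;\xi)=F_t(z)$. The map $\widehat F_t$ is smooth in $z$. It and each of its derivatives are bounded uniformly in $(z,\xi)$.

A payoff with unbounded derivatives can be cut off outside a large ball, and we do so in the examples. Let $R_t(z)$ be the covariance of $\widehat F_t(z;\xi)$, and put

$$R\triangleq\operatorname{diag}(R_1/K_1,\;R_2/K_2).$$

The gradient noise is $n_{k,i}\triangleq g_{k,i}-F_t(w_{k,i-1})$, and $\bar n_i$ is the pair of its team averages. Throughout, $\mu$ is sufficiently small. Constants in $O(\cdot)$ may depend on the game, the noise, the networks and $z_0$, but not on $\mu$, $i$ or $N$.

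## 3. Payoff Analysis

### 3.1 Reduction to the Lags

The margin is hidden in the error term of the first-order description of the centroids. We express that term through the vector fields

$$G_1\triangleq\big((\partial_yF_1)F_2,\;0\big),\qquad G_2\triangleq\big(0,\;(\partial_xF_2)F_1\big),\qquad G\triangleq\tau_1G_1+\tau_2G_2.$$

**Lemma 1 (Corrected centroid).** There is an adapted process $v_i$ with $v_0=z_0$ such that, surely, $v_i-z_i=O(\mu^2)$ and

$$v_i=v_{i-1}-\mu\big(F(v_{i-1})+\bar n_i\big)-\mu^2\big(G(v_{i-1})+\eta_i\big)+O(\mu^3). \tag{4}$$

The term $\eta_i$ is bounded. Given the past, its $x$-component is linear in the current noises of team 2, and its $y$-component is linear in those of team 1.

*Proof.* Let $\bar y_i$ be the centroid of team 2. Collect the rows $(y_{k,i}-\bar y_i)^{\mathsf T}$ in a matrix $\widetilde Y_i$ for $k\in\mathcal N_2$, and in a matrix $Z_{1,i}$ for $k\in\mathcal N_1$. Let $\mathcal G_{2,i}$ have the stochastic gradients of team 2 as rows, and put $\widetilde A_t=A_t-\mathbf 1\mathbf 1^{\mathsf T}/K_t$. From (3),

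$$
\begin{aligned}
\widetilde Y_i&=\widetilde A_2\big(\widetilde Y_{i-1}-\mu\mathcal G_{2,i}\big),\\
Z_{1,i}&=C_1Z_{1,i-1}+D_1\widetilde Y_{i-1}+\frac{\mu}{K_2}\mathbf 1\mathbf 1^{\mathsf T}\mathcal G_{2,i}.
\end{aligned}\tag{5}
$$

Define $\widetilde X_i$ and $Z_{2,i}$ symmetrically. Stacking all deviations in $e_i$ and all gradients in $g_i$ gives

$$e_i=\mathcal Be_{i-1}+\mu\,\mathcal Cg_i,\qquad e_0=0.$$

The matrix $\mathcal B$ is block triangular, and its eigenvalues are those of the $\widetilde A_t$ and $C_t$. Its spectral radius is thus below one, and $e_i=O(\mu)$. With $u_i=(I-\mathcal B)^{-1}e_i$ and $\mathcal H=(I-\mathcal B)^{-1}\mathcal C$, we obtain

$$e_{i-1}+(u_i-u_{i-1})=\mu\mathcal Hg_i. \tag{6}$$

Now average the action updates over each team and expand the gradients about $z_{i-1}$. The rows of $\widetilde X$ and of $\widetilde Y$ sum to zero, so

$$z_i=z_{i-1}-\mu\big(F(z_{i-1})+L(z_{i-1})e_{i-1}+\bar n_i\big)+O(\mu^3).$$

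Here $L(z)e=\big(\partial_yF_1(z)\bar Z_1,\;\partial_xF_2(z)\bar Z_2\big)$, and $\bar Z_t^{\mathsf T}$ is the mean row of $Z_t$. Define $v_i=z_i-\mu L(z_i)u_i$. Since $u_i$ and $L(z_i)-L(z_{i-1})$ are $O(\mu)$, identity (6) yields

$$v_i-v_{i-1}=-\mu\big(F(z_{i-1})+\bar n_i\big)-\mu^2L(z_{i-1})\mathcal Hg_i+O(\mu^3).$$

Write $g_i=f(z_{i-1})+n_i+O(\mu)$, where $f(z)$ assigns $F_t(z)$ to each agent of team $t$. The vector $\mathcal Hf$ is the fixed point of $e\mapsto\mathcal Be+\mathcal Cf$. By (5) and $\widetilde A_2\mathbf 1=0$, this fixed point has

$$\widetilde Y=0,\qquad Z_1=(I-C_1)^{-1}\mathbf 1F_2^{\mathsf T}.$$

Thus $\bar Z_1=\tau_1F_2$, and likewise $\bar Z_2=\tau_2F_1$. This gives $L\mathcal Hf=G$. Set $\eta_i=L(z_{i-1})\mathcal Hn_i$. It has the stated form because (5) is driven only by the gradients of team 2. Replacing $z_{i-1}$ by $v_{i-1}$ in $F$ and $G$ costs $O(\mu^3)$. ∎

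Let $U$ be a smooth function whose derivatives of positive order are bounded. The conditional covariance of $\bar n_i$ is $R(v_{i-1})+O(\mu)$, so Taylor's formula gives

$$\mathbb E\big[U(v_i)-U(v_{i-1})\mid\text{past}\big]=\big(-\mu F\cdot\nabla U+\mu^2\mathcal LU\big)(v_{i-1})+O(\mu^3), \tag{7}$$

where

$$\mathcal LU\triangleq\mathcal L_0U-G\cdot\nabla U,\qquad \mathcal L_0U\triangleq\tfrac12\operatorname{Tr}\big((FF^{\mathsf T}+R)\nabla^2U\big).$$

The next lemma compares these operators in the two legs. It involves the field $Y\triangleq(0,F_2)$, along which only the maximizer moves. Note that $Y\cdot\nabla J=-\|F_2\|^2$.

**Lemma 2 (Exchange of roles).** For smooth $U$,

$$
\begin{aligned}
(\mathcal L^{b,a}-\mathcal L^{a,b})U={}&(\tau_b-\tau_a)\big[F\cdot\nabla(Y\cdot\nabla U)-Y\cdot\nabla(F\cdot\nabla U)\big]\\
&+\frac12\Big(\frac1{K_b}-\frac1{K_a}\Big)\big[\operatorname{Tr}(R_1\nabla_x^2U)-\operatorname{Tr}(R_2\nabla_y^2U)\big].
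\end{aligned}\tag{8}
$$

*Proof.* The second line is the difference of the operators $\mathcal L_0$. The drift terms differ by $(\tau_b-\tau_a)(G_2-G_1)\cdot\nabla U$. In the first bracket the second derivatives of $U$ cancel, leaving $(Y'F-F'Y)\cdot\nabla U$, where primes denote Jacobians. Finally,

$$Y'F=\big(0,\;(\partial_xF_2)F_1+(\partial_yF_2)F_2\big),\qquad F'Y=\big((\partial_yF_1)F_2,\;(\partial_yF_2)F_2\big),$$

and their difference is $G_2-G_1$. ∎

Exchanging the networks preserves the round-trip lag $\tau_1+\tau_2$. Lemma 2 shows that its effect on the drift is that of shifting one team's clock relative to the other's.

### 3.2 The Transient

Our first result places no condition on the dynamics of the game. Put $z(s)=\Phi_s(z_0)$, and transport the two initial gradients along the linearized flow:

$$p=(p_1,p_2)\triangleq\Phi_s'(z_0)\big(F_1(z_0),0\big),\qquad q=(q_1,q_2)\triangleq\Phi_s'(z_0)\big(0,F_2(z_0)\big).$$

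**Theorem 1 (Transient margin).** Let $K_a=K_b$ and fix $T>0$. Uniformly for $s=\mu i\le T$,

$$m_i=\mu(\tau_b-\tau_a)\,\Pi(s)+O(\mu^2),\qquad \Pi(s)=\|p_2\|^2+\|q_1\|^2+p\cdot q. \tag{9}$$

If $\nabla_yJ(z_0)=0$, then $\Pi(s)=\|\nabla_yJ(z(s))\|^2$. The same holds with $x$ in place of $y$.

*Proof.* Let $\varphi$ be smooth with bounded derivatives of positive order, and put $U_r=\varphi\circ\Phi_{s-r}$ for $0\le r\le s$. Then $\partial_rU_r=F\cdot\nabla U_r$. Sum the increments $U_{j\mu}(v_j)-U_{(j-1)\mu}(v_{j-1})$, using (7) in space and Taylor's formula in $r$. The terms of order $\mu$ cancel, leaving

$$\mathbb E\varphi(v_i)-\varphi(z(s))=\mu^2\sum_{j=1}^i\mathbb E\psi_{j\mu}(v_{j-1})+O(\mu^2),\qquad \psi_r\triangleq\mathcal LU_r-\tfrac12\partial_r^2U_r.$$

In particular, $\mathbb E\varphi(v_i)=\varphi(z(s))+O(\mu)$, uniformly over families of test functions with uniformly bounded derivatives. The $\psi_r$ form such a family. Taking $\varphi=J$ and applying this estimate inside the sum gives

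$$\mathbb EJ(z_i)=J(z(s))+\mu\int_0^s\psi_r(z(r))\,dr+O(\mu^2).$$

Subtract the two legs. For $U=U_r$, the first bracket of (8), evaluated at $z(r)$, equals $-\frac{d}{dr}\big[(Y\cdot\nabla U_r)(z(r))\big]$. Its integral is

$$(Y\cdot\nabla U_0)(z_0)-(Y\cdot\nabla J)(z(s))=\nabla J(z(s))\cdot q+\|F_2(z(s))\|^2.$$

A flow transports its own vector field, so $F(z(s))=p+q$. The last expression is therefore

$$(p_1+q_1)\cdot q_1-(p_2+q_2)\cdot q_2+\|p_2+q_2\|^2=\Pi(s).$$

If $F_2(z_0)=0$, then $q=0$ and $p=F(z(s))$. The other case is symmetric. ∎

The rest condition holds, for example, in a generative adversarial network whose discriminator has been trained to stationarity against the initial generator. In bilinear games it is unnecessary: $\Phi_s'$ is orthogonal, so $p\cdot q=0$ and $\Pi(s)\ge0$.

In general the condition cannot be dropped. Take $J=x^2+\epsilon xy-y^2/2$ and $z_0=(1,-1)$, and put $\gamma=e^{-s}-e^{-2s}$. Then

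$$\Phi_s'=\begin{pmatrix}e^{-2s}&-\epsilon\gamma\\ \epsilon\gamma&e^{-s}\end{pmatrix}+O(\epsilon^2),\qquad \Pi(s)=-2\epsilon\gamma^2+O(\epsilon^2).$$

For fixed $s>0$ and small $\epsilon>0$, the slower network is ahead. We show next that such an advantage does not persist on a stable cycle or at a stable equilibrium.

### 3.3 The Long Run

**Assumption 3 (Attractor).** The point $z_0$ lies in the basin of attraction $\Omega$ of a set $\Lambda$ of one of two types:

- an equilibrium $z^\star$ at which all eigenvalues of $M\triangleq F'(z^\star)$ have positive real part;
- a nonconstant periodic orbit whose linearized return map has spectral radius less than one.

The equilibrium need not be a Nash equilibrium, and other attractors may exist. Let $\pi(\varphi)$ be the value of $\varphi$ at $z^\star$, or its time average over the cycle. In both cases $\pi(F\cdot\nabla U)=0$ for smooth $U$. Write $\langle\varphi\rangle\triangleq N^{-1}\sum_{i<N}\mathbb E\varphi(v_i)$.

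**Lemma 3 (Long-run averages).** For every smooth $\varphi$, the equation

$$F\cdot\nabla U_\varphi=\varphi-\pi(\varphi) \tag{10}$$

has a smooth solution on $\Omega$, unique up to a constant. There is $c>0$ such that, for

$$\mu^{-4}\le N\le e^{c/\mu} \tag{11}$$

and every smooth $\varphi$ of at most quadratic growth,

$$\langle\varphi\rangle=\pi(\varphi)+\mu\,\pi(\mathcal LU_\varphi)+O(\mu^2). \tag{12}$$

*Proof. Solving (10).* Suppose a smooth map $\Theta$ sends a closed ball into itself and satisfies $\|\Theta'\|\le\lambda<1$ there, in some norm. The chain rule and induction on the order show that each derivative of $\Theta^n$ is $O(\lambda^n)$. Hence $\sum_{n\ge0}\psi\circ\Theta^n$ is smooth whenever $\psi$ is smooth and vanishes at the fixed point.

Put $\tilde\varphi=\varphi-\pi(\varphi)$. At an equilibrium, take $\Theta=\Phi_1$ and $\psi=\int_0^1\tilde\varphi\circ\Phi_r\,dr$. Then $U_\varphi=\int_0^\infty\tilde\varphi\circ\Phi_r\,dr$ is smooth near $z^\star$, and therefore on $\Omega$.

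On a cycle, let $\Theta$ be the return map of a small transversal disc, let $\psi$ be the integral of $\tilde\varphi$ up to the return, and put $u=\sum_{n\ge0}\psi\circ\Theta^n$. Define

$$U_\varphi(z)=\int_0^s\tilde\varphi(\Phi_rz)\,dr+u(\Phi_sz)$$

for any $s\ge0$ with $\Phi_sz$ inside the disc. The value does not depend on $s$, because $u-u\circ\Theta=\psi$. By transversality, $s$ can be chosen locally smooth in $z$.

In both cases, differentiating along the flow gives (10). The difference of two solutions is constant along trajectories, so by continuity it equals its value on $\Lambda$.

*Staying in the basin.* We use the converse Lyapunov theorem [16]: on the basin of a compact asymptotically stable set of a smooth flow, there is a smooth $W\ge0$ with compact sublevel sets, which vanishes exactly on that set and has strictly negative derivative along the flow elsewhere.

Let $\mathcal K=\{W\le W(z_0)+3\}$. On the shell $1\le W-W(z_0)\le3$, relation (4) shows that $W(v_i)$ has conditional drift at most $-c_1\mu$ and centered increments bounded by $c_2\mu$, for positive constants $c_1,c_2$. To leave $\mathcal K$, the process must raise $W$ by at least one during some run of $n$ steps taken from the shell. For a given starting time and length, Azuma's inequality bounds the probability of this by

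$$\exp\Big(-\frac{(1+nc_1\mu)^2}{2nc_2^2\mu^2}\Big)\le e^{-c_0/\mu},\qquad c_0=\frac{2c_1}{c_2^2}.$$

Exit before time $N$ thus has probability at most $N^2e^{-c_0/\mu}$. Since $\|v_i\|=O(N)$, it contributes $O(N^4e^{-c_0/\mu})$ to $\langle\varphi\rangle$. This is exponentially small for $c=c_0/5$.

*Averaging.* Multiply $U_\varphi$ by a smooth cutoff that is compactly supported in $\Omega$ and equals one near $\mathcal K$. Sum (7) and divide by $\mu N$. The left side telescopes to $O(1/(\mu N))=O(\mu^3)$, so

$$\langle\varphi\rangle=\pi(\varphi)+\mu\langle\mathcal LU_\varphi\rangle+O(\mu^2).$$

In particular $\langle\varphi\rangle=\pi(\varphi)+O(\mu)$. Applying this to $\mathcal LU_\varphi$ proves (12). ∎

From here on, $N$ satisfies (11).

**Theorem 2 (Margin on a cycle).** If $\Lambda$ is a cycle, then

$$\bar m=\mu\Big[\Big(\Pi\tau_b+\frac{\Gamma}{K_b}\Big)-\Big(\Pi\tau_a+\frac{\Gamma}{K_a}\Big)\Big]+O(\mu^2), \tag{13}$$

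where the constants

$$\Pi=\pi\big(\|\nabla_yJ\|^2\big)=\pi\big(\|\nabla_xJ\|^2\big)>0,\qquad \Gamma=\tfrac12\pi\big(\operatorname{Tr}(R_1\nabla_x^2U_J)-\operatorname{Tr}(R_2\nabla_y^2U_J)\big)$$

do not depend on the networks.

*Proof.* We have $J(z_i)=J(v_i)+O(\mu^2)$. Apply (12) to $J$ in both legs, and then (8) with $U=U_J$. The term $F\cdot\nabla(Y\cdot\nabla U_J)$ has mean zero under $\pi$. By (10),

$$-Y\cdot\nabla(F\cdot\nabla U_J)=-Y\cdot\nabla J=\|F_2\|^2.$$

This proves (13). Moreover, $0=\pi(F\cdot\nabla J)=\pi(\|F_1\|^2)-\pi(\|F_2\|^2)$. Both terms are positive, because $F$ does not vanish on the cycle. ∎

On a cycle, networks are therefore ranked by the single score $\Pi\tau+\Gamma/K$, and the lower score wins.

At an equilibrium the gradient vanishes, and the lag acts only through the fluctuations. Put $B=\partial_yF_1(z^\star)$ and $\sigma_t^2=\operatorname{Tr}R_t(z^\star)$. Let $\Sigma_1,\Sigma_2$ solve

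$$M\Sigma_1+\Sigma_1M^{\mathsf T}=\operatorname{diag}(R_1(z^\star),0),\qquad M\Sigma_2+\Sigma_2M^{\mathsf T}=\operatorname{diag}(0,R_2(z^\star)), \tag{14}$$

and define, with subscripts denoting blocks,

$$\Pi_1\triangleq\operatorname{Tr}[M\Sigma_1M^{\mathsf T}]_{22},\qquad \Pi_2\triangleq\operatorname{Tr}[M\Sigma_2M^{\mathsf T}]_{11}.$$

Thus $\Pi_t\ge0$ is the mean-square gradient that the noise of team $t$ induces in its opponent, in the linearized game.

**Theorem 3 (Margin at an equilibrium).** If $\Lambda=\{z^\star\}$, the expected payoff averaged over one leg is

$$J(z^\star)+\frac\mu4\Big(\frac{\sigma_1^2}{K_1}-\frac{\sigma_2^2}{K_2}\Big)+\mu^2\Big[c_\star+\frac{\tau_1-\tau_2}{2}\Big(\frac{\Pi_1}{K_1}+\frac{\Pi_2}{K_2}\Big)\Big]+O(\mu^{5/2}), \tag{15}$$

where $c_\star$ depends on the networks only through $K_1$ and $K_2$. Consequently,

$$\bar m=\frac\mu4(\sigma_1^2+\sigma_2^2)\Big(\frac1{K_b}-\frac1{K_a}\Big)+O(\mu^2), \tag{16}$$

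and, if $K_a=K_b=K$,

$$\bar m=\mu^2\,\frac{\Pi_1+\Pi_2}{K}\,(\tau_b-\tau_a)+O(\mu^{5/2}). \tag{17}$$

We have $\Pi_1+\Pi_2>0$ whenever $B^{\mathsf T}R_1(z^\star)\neq0$ or $BR_2(z^\star)\ne0$.

*Proof.* Translate so that $z^\star=0$, and write

$$M=\begin{pmatrix}P&B\\-B^{\mathsf T}&Q\end{pmatrix},\qquad \Sigma=\frac{\Sigma_1}{K_1}+\frac{\Sigma_2}{K_2},$$

with $P$ and $Q$ symmetric.

*Step 1: first order.* Since $F(0)=G(0)=0$, formula (12) reads

$$\langle\varphi\rangle=\varphi(0)+\frac\mu2\operatorname{Tr}\big(R(0)\nabla^2U_\varphi(0)\big)+O(\mu^2). \tag{18}$$

The displayed coefficient depends on the networks only through their sizes. If $\nabla\varphi(0)=0$, differentiating (10) gives $\nabla U_\varphi(0)=0$ and

$$M^{\mathsf T}\nabla^2U_\varphi(0)+\nabla^2U_\varphi(0)M=\nabla^2\varphi(0).$$

The trace in (18) then equals $\operatorname{Tr}(\Sigma\nabla^2\varphi(0))$. For $\varphi=J$, the unique solution of this Lyapunov equation is

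$$\nabla^2U_J(0)=\tfrac12\operatorname{diag}(I,-I). \tag{19}$$

This proves (16). Taking $\varphi=\|z\|^2$ and using the Cauchy–Schwarz inequality also gives $\langle\|z\|\rangle=O(\mu^{1/2})$.

*Step 2: second order.* Let $U$ be $U_J$, cut off as in Lemma 3. Put $\alpha_i=F(v_{i-1})+\bar n_i$ and $\beta_i=G(v_{i-1})+\eta_i$. Because $\nabla U(v)=O(\|v\|)$, relation (4) gives

$$
\begin{aligned}
U(v_i)-U(v_{i-1})={}&-\mu\nabla U\cdot(\alpha_i+\mu\beta_i)+\frac{\mu^2}2\nabla^2U[\alpha_i,\alpha_i]\\
&+\mu^3\nabla^2U[\alpha_i,\beta_i]-\frac{\mu^3}6\nabla^3U[\alpha_i,\alpha_i,\alpha_i]+O\big(\mu^3\|v_{i-1}\|+\mu^4\big),
\end{aligned}
$$

with derivatives evaluated at $v_{i-1}$. Take expectations, sum, and divide by $\mu N$. The left side is $O(\mu^3)$ and the remainder is $O(\mu^{5/2})$. Three terms not retained in (7) need attention.

(i) The conditional covariance of $\bar n_i$ equals $R(v_{i-1})+\ell(e_{i-1})+O(\mu\|v_{i-1}\|+\mu^2)$, for a fixed linear map $\ell$. By (6) and $\mathbb Eg_i=O(\mathbb E\|v_{i-1}\|+\mu)$, the time average of $\mathbb Ee_{i-1}$ is $O(\mu^{3/2})$. Replacing the covariance by $R(v_{i-1})$ therefore costs $O(\mu^{5/2})$.

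(ii) We have $\nabla^2U[\alpha_i,\beta_i]=\nabla^2U(0)[\bar n_i,\eta_i]+O(\|v_{i-1}\|)$. The matrix (19) is block diagonal. By Lemma 1, it pairs noises of one team only with noises of the other, so the leading term has conditional mean zero.

(iii) The conditional mean of $\nabla^3U[\alpha_i,\alpha_i,\alpha_i]$ is $c_3+O(\|v_{i-1}\|+\mu)$. Here $c_3$ is its value when all agents are at the origin, which depends on the networks only through their sizes.

Altogether,

$$\langle J\rangle=J(0)+\mu\langle\mathcal L_0U\rangle-\mu\langle G\cdot\nabla U\rangle-\frac{\mu^2c_3}{6}+O(\mu^{5/2}). \tag{20}$$

By (18) and (19), $\langle\mathcal L_0U\rangle=\frac14(\sigma_1^2/K_1-\sigma_2^2/K_2)+\mu c_4+O(\mu^2)$, where $c_4$ again depends on the networks only through their sizes.

Put $(f_1,f_2)=Mz$. The function $G\cdot\nabla U$ vanishes to second order at the origin, with quadratic part $\frac12(\tau_1x^{\mathsf T}Bf_2+\tau_2f_1^{\mathsf T}By)$. Let $\mathbb E_\Sigma$ denote expectation for a centered $z$ with covariance $\Sigma$. Step 1 gives

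$$-\langle G\cdot\nabla U\rangle=-\frac\mu2\,\mathbb E_\Sigma\big[\tau_1x^{\mathsf T}Bf_2+\tau_2f_1^{\mathsf T}By\big]+O(\mu^2). \tag{21}$$

*Step 3: the sign.* Under either $\Sigma_t$, the off-diagonal block of (14) says that $\mathbb E[f_1y^{\mathsf T}+xf_2^{\mathsf T}]=0$. Hence

$$\mathbb E_{\Sigma_t}[f_1^{\mathsf T}By]=-\mathbb E_{\Sigma_t}[x^{\mathsf T}Bf_2].$$

We evaluate this common value separately for the two noise sources.

Under $\Sigma_1$, the lower diagonal block of (14) gives $\mathbb E[f_2y^{\mathsf T}+yf_2^{\mathsf T}]=0$, and so $\mathbb E[y^{\mathsf T}Qf_2]=0$. Since $-B^{\mathsf T}x=f_2-Qy$, the common value is $\mathbb E\|f_2\|^2=\Pi_1$.

Under $\Sigma_2$, the upper diagonal block gives $\mathbb E[x^{\mathsf T}Pf_1]=0$. Since $By=f_1-Px$, the common value is $\mathbb E\|f_1\|^2=\Pi_2$.

By linearity in the covariance, (21) equals $\frac\mu2(\tau_1-\tau_2)(\Pi_1/K_1+\Pi_2/K_2)+O(\mu^2)$. Also, $J(z_i)-J(v_i)=O(\mu^2\|v_i\|+\mu^4)$. Substitution in (20) proves (15), and subtracting the legs gives (17).

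Finally, insert $\Sigma_1=\int_0^\infty e^{-Mr}\operatorname{diag}(R_1(0),0)e^{-M^{\mathsf T}r}dr$ and its analogue for $\Sigma_2$. Then $\Pi_1+\Pi_2$ is the integral of a continuous nonnegative function whose value at $r=0$ is $\operatorname{Tr}(B^{\mathsf T}R_1(0)B)+\operatorname{Tr}(BR_2(0)B^{\mathsf T})$. This proves the last claim. ∎

We have evaluated the payoff at the centroids. Averaging it over pairs of opposing agents instead changes it by $O(\mu^2)$, because the linear terms cancel. Formulas (9), (13) and (16) are therefore unaffected by this choice, while (15) and (17) are specific to the centroids.

### 3.4 Extensions

**Predicting the opponent.** The strategies of [3, 5] replace the second line of (3) by

$$y_{k,i}=\sum_{\ell\in\mathcal N_1}[C_1]_{k\ell}\,(y_{\ell,i-1}-\theta\mu g'_{\ell,i})+\sum_{\ell\in\mathcal N_2}[D_1]_{k\ell}\,y_{\ell,i}.$$

Here $g'_{\ell,i}$ estimates $F_2(w_{\ell,i-1})$, and $\theta$ is a gain, equal to one in [3]. We assume that these estimates use fresh independent samples and otherwise satisfy Assumption 2.

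**Corollary 1 (Prediction).** Theorems 1–3 hold for this strategy with the lag $\tau$ of each network replaced by $(1-\theta)(\tau-1)$, where $\theta$ is that network's gain.

*Proof.* The second recursion in (5) becomes

$$Z_{1,i}=D_1\widetilde Y_i+C_1\Big(Z_{1,i-1}+\frac{\mu}{K_2}\mathbf 1\mathbf 1^{\mathsf T}\mathcal G_{2,i}-\theta\mu\mathcal G'_i\Big),$$

where $\mathcal G_i'$ has the predictions as rows. Append the predictions to $g_i$. The spectrum of $\mathcal B$ is unchanged. The fixed point in Lemma 1 is now $Z_1=(1-\theta)(I-C_1)^{-1}C_1\mathbf 1F_2^{\mathsf T}$, whose mean row is $(1-\theta)(\tau_1-1)F_2^{\mathsf T}$. Each of the two components of $\eta_i$ remains conditionally centered and independent of the matching component of $\bar n_i$. The remaining proofs apply unchanged. ∎

Thus $\theta=1$ removes the lag term, and a common gain $\theta>1$ reverses the ranking by lag. Switching prediction off after the transient, an option suggested in [3], has a lasting cost. On a cycle, it concedes $\mu\Pi(\tau-1)+O(\mu^2)$ to an equally large opponent that keeps predicting with gain one.

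**Unequal local risks.** Now let the agents of role $t$ have different mean gradients $F_{t,k}$, with average $F_t$ and the regularity of Assumption 2. Let $R_t$ be their average noise covariance. For a network with $K\ge2$ agents, define the following affine function of the Kemeny constant of $A$:

$$\kappa\triangleq\frac{1}{K-1}\operatorname{Tr}\big((I-\widetilde A)^{-1}\widetilde A\big).$$

**Corollary 2 (Heterogeneous teams).** Let $K_a=K_b=K\ge2$, and assign the local risks of each role to the nodes by independent uniform permutations. Then (9) and (13) each acquire one further term, $\mu(\kappa_b-\kappa_a)\Xi$. The coefficient $\Xi$, which depends on $s$ in (9), is independent of the graphs and quadratic in the differences $F_{t,k}-F_t$.

*Proof.* For a fixed assignment, the proof of Lemma 1 gives (4) with a conditionally centered $\eta_i$ and $G=L\mathcal Hf$. Now $f$ stacks the $F_{t,k}$, and $Le$ consists of the team averages of $F'_{t,k}(z)(w_k-z)$. The expansions behind Theorems 1 and 2 remain valid and are affine in $G$. It therefore suffices to average $G$ over assignments.

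Let $\mathcal F_t$ have the local gradients as rows, and put $S_t=(I-\widetilde A_t)^{-1}\widetilde A_t$. The fixed point $\mathcal Hf$ has

$$\widetilde X=-S_1\mathcal F_1,\qquad \widetilde Y=-S_2\mathcal F_2,\qquad Z_1=(I-C_1)^{-1}\big(D_1\widetilde Y+\mathbf 1F_2^{\mathsf T}\big).$$

The matrix $\widetilde Y$ has mean zero and is independent of the assignment of team 1. Hence $Z_1$ contributes $\tau_1G_1$ on average. The matrix $S_1$ has zero row and column sums, so its average over relabelings is $\kappa_1(I-\mathbf 1\mathbf 1^{\mathsf T}/K)$. Hence $\widetilde X$ contributes $-\kappa_1H_1$, where

$$H_1=\Big(\frac1K\sum_k(\partial_xF_{1,k}-\partial_xF_1)(F_{1,k}-F_1),\;0\Big).$$

With $H_2$ defined symmetrically, (8) gains the term $(\kappa_b-\kappa_a)(H_1-H_2)\cdot\nabla U$. Integrating it as in Theorem 1, or averaging it as in Theorem 2, gives $\Xi$. ∎

In these two regimes, a strict advantage in lag therefore survives sufficiently small heterogeneity. We do not extend (17) to unequal local risks.

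## 4. Worked Examples

**A line against a complete graph.** The lag is at least the mean graph distance to the opponent, with equality when every agent copies a neighbor on a shortest path. Symmetric weights can be much slower. Suppose $C=C^{\mathsf T}$, put $d=D\mathbf 1$, and let $\delta=\mathbf 1^{\mathsf T}d$ be the total weight placed on the opponent. The vector $h=(I-C)^{-1}\mathbf 1$ satisfies $d^{\mathsf T}h=K$, which is a form of Kac's return-time formula. By the Cauchy–Schwarz inequality,

$$K\tau=h^{\mathsf T}(I-C)h=\frac12\sum_{k,\ell}C_{k\ell}(h_k-h_\ell)^2+\sum_kd_kh_k^2\ge\frac{K^2}{\delta}. \tag{22}$$

Equality holds when $d=(\delta/K)\mathbf 1$.

Let each network have $K\ge2$ agents, only one of which hears the opponent. Network $a$ is a line whose first agent copies the opponent and whose other agents copy their predecessor's estimate, so $\tau_a=(K+1)/2$. Network $b$ is a complete graph with exact averaging of its own actions and any admissible symmetric $C$, so $\tau_b\ge K$ by (22). Despite its slower mixing, the line wins on every stable cycle, and at every stable equilibrium with $\Pi_1+\Pi_2>0$.

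**An optimal team size.** Let $x,y\in\mathbb R^2$ have polar coordinates $(r_1,\phi_1)$ and $(r_2,\phi_2)$. Consider a penalized version of the disc game [17], a continuous form of rock–paper–scissors:

$$J=\tfrac14(r_1^2-1)^2-\tfrac14(r_2^2-1)^2+\omega r_1r_2\sin(\phi_1-\phi_2),\qquad \omega>0.$$

Take $R_1=R_2=\sigma^2I$. The circle $x=y$, $r_1=1$ is a periodic orbit on which $J=0$ and $\|\nabla_yJ\|^2=\omega^2$. In the variables $u=r_1+r_2-2$, $\rho=r_1-r_2$ and $\phi=\phi_1-\phi_2$,

$$
\begin{aligned}
\dot u&=-2u+O_2, & \dot\rho&=-2\rho-3u\rho-\omega(2+u)\phi+O_3,\\
\dot\phi&=\omega(2-u)\rho+O_3, & J&=u\rho+\omega(1+u)\phi+O_3,
\end{aligned}
$$

where $O_n$ denotes terms of order at least $n$. The linearization has characteristic polynomial $(\lambda+2)(\lambda^2+2\lambda+4\omega^2)$, so the cycle is stable.

The solution $U_J=\int_0^\infty J\circ\Phi_r\,dr$ is rotation invariant. Since the linearization is stable, (10) determines its Taylor coefficients uniquely. Matching them gives

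$$U_J=\frac\rho2+\frac{\phi}{2\omega}+\frac{\omega^2-2}{4(\omega^2+2)}\,u\rho+\frac{\omega}{\omega^2+2}\,u\phi+O_3.$$

On the cycle, the Laplacians are $\Delta_xU_J=-\Delta_yU_J=\omega^2/(\omega^2+2)$. For starting points in its basin, Theorem 2 becomes

$$\bar m=\mu\omega^2\Big[\tau_b-\tau_a+\frac{\sigma^2}{\omega^2+2}\Big(\frac1{K_b}-\frac1{K_a}\Big)\Big]+O(\mu^2).$$

Consider networks with symmetric $C$ and a fixed total cross-team weight $\delta\le1$. By (22), the best score attainable with $K$ agents is proportional to

$$\frac K\delta+\frac{\sigma^2}{(\omega^2+2)K}.$$

This is minimized at a positive integer adjacent to $\sigma\sqrt{\delta/(\omega^2+2)}$. Beyond that size, an additional agent costs its team more in lag than it saves in gradient noise.

## References

[1] S. Vlaski and A. H. Sayed, "Competing adaptive networks," *Proc. IEEE SSP*, 2021. arXiv:2103.15664.

[2] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, vol. 49, 2013.

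[3] Y. Zhao, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over adaptive competing networks," *IEEE Trans. Signal Process.*, vol. 74, 2026. arXiv:2504.19635.

[4] V. Shashkov, F. R. M. Pavan, H. Cai, and A. H. Sayed, "Stability and performance analysis of diffusion learning for two-network competing problems," *Proc. IEEE MLSP*, 2025.

[5] Y. Zhao, H. Cai, and A. H. Sayed, "On the convergence speed-accuracy trade-off in competing network learning," *Proc. IEEE MLSP*, 2026.

[6] Y. Wei and C. Wang, "When does opponent inference hurt? Topology-dependent centroid bias in competing diffusion networks," arXiv:2612.33366, 2026.

[7] A. Adibi, A. Mitra, and H. Hassani, "Min-max optimization under delays," arXiv:2307.06886, 2023.

[8] Y. Fujimoto, K. Abe, and K. Ariu, "Linear convergence in games with delayed feedback via extra prediction," arXiv:2602.17486, 2026.

[9] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

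[10] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[11] M. Rosca, Y. Wu, B. Dherin, and D. G. T. Barrett, "Discretization drift in two-player games," *Proc. ICML*, 2021.

[12] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[13] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[14] D. Talay and L. Tubaro, "Expansion of the global error for numerical schemes solving stochastic differential equations," *Stoch. Anal. Appl.*, vol. 8, 1990.

[15] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov, "Convergence of numerical time-averaging and stationary measures via Poisson equations," *SIAM J. Numer. Anal.*, vol. 48, 2010.

[16] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.

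[17] D. Balduzzi et al., "Open-ended learning in symmetric zero-sum games," *Proc. ICML*, 2019.
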